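# STRONG CONVERGENCE OF PROXIMAL MAPPINGS AND A BROWDER–MINTY THEOREM FOR (H, η)-MONOTONE OPERATORS WITH SMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a general $(H,\eta)$-monotone operator, or an $(H,\eta)$-accretive operator in a uniformly smooth Banach space. As usual, $\eta$ is $\gamma$-Lipschitz, and $H$ is Lipschitz and strongly $\eta$-monotone (respectively, strongly $\eta$-accretive). Assuming that the derivative of $\eta$ in its second variable is Dini continuous on bounded sets, we prove that, as $\lambda\to\infty$, $(H+\lambda T)^{-1}z$ either converges in norm to a zero of $T$ or tends to infinity. In particular, $T$ is surjective if it is coercive. No strong monotonicity of $T$, weak continuity, or inequality between the constants is needed. We apply this to $C^1$ maps in Hilbert space and to monotone implicit variational-like inclusions whose set-valued term has a Lipschitz selection.

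*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47H06, 47J22.

*Key words and phrases.* $(H,\eta)$-monotone operator, proximal mapping, surjectivity, implicit variational inclusion.

## 1. Introduction

Much of the usefulness of monotone operators comes from two facts that need no strong monotonicity. First, a coercive maximal monotone operator in a Hilbert space is surjective [4, 13, 17]. Second, if it has a zero, its resolvents converge in norm to a zero as the parameter tends to infinity [5]. Reich [16] extended the second fact to $m$-accretive operators in uniformly smooth spaces.

In variational-like inclusions, the difference $x-y$ is replaced by a kernel $\eta(x,y)$ and the identity by a mapping $H$; see [2, 8, 9, 14, 19]. The existence theorems known to us in this setting use either a contraction argument, or convexity and compactness conditions as in [8]. The proximal point methods surveyed in [1] presuppose a solution. The recent nonmonotone surjectivity theorems of [3] concern $I+\lambda T$, and they assume a zero of $T$ together with compactness or a form of weak continuity.

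Alimohammady and Roohi [2] solved implicit inclusions with general $(H,\eta)$-monotone operators by contraction. Their Remark 4.8 addresses the case in which $T$ is not strongly monotone, but the inequality required there cannot hold (see Remark 4.5 below). We treat this case by proving both classical facts for smooth kernels.

**Main Theorem.** *Let $\eta$ be $\gamma$-Lipschitz, and let its derivative in the second variable be Dini continuous (for instance, Hölder continuous) on bounded sets. Let $H$ be Lipschitz. Suppose that either*

(a) *$H$ is strongly $\eta$-monotone and $T:X\multimap X^*$ is general $(H,\eta)$-monotone, or*

(b) *$X$ is uniformly smooth, $H$ is strongly $\eta$-accretive and $T:X\multimap X$ is $(H,\eta)$-accretive.*

*If there are a bounded sequence $(x_n)$ and $u_n\in T(x_n)$ with $u_n\to0$, then for every $z$ the points $(H+\lambda T)^{-1}z$ converge in norm to a zero of $T$ as $\lambda\to\infty$. If $T^{-1}$ is locally bounded at every point, then $T$ is surjective.*

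Case (b) contains Reich's theorem for $m$-accretive operators. In case (a) the hypotheses force $X$ to be isomorphic to a Hilbert space, so (a) follows from (b). The method also gives a Browder–Minty theorem for $C^1$ maps whose derivative is monotone for an inner product that varies Dini continuously from point to point (Theorem 3.11).

The classical proofs do not apply directly. The proximal mappings may have any Lipschitz constant, and the set of zeros need be neither convex nor weakly closed. We first bound the oscillation of the proximal path near a zero. We then show that halving the scale at most halves the oscillation, up to summable errors, which forces the oscillation to vanish. Since the limit of the graphs $\lambda T$ is a cone, convergence spreads to the whole space. Finally, an ultrapower supplies the zero needed to start the argument.

Section 2 contains definitions and auxiliary results. Section 3 proves the convergence and surjectivity theorems. Section 4 applies them to the implicit problem of [2].

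## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space and $B(p,t)$ is a closed ball. Set-valued maps are identified with their graphs. A *zero* of $T$ is a point $p$ with $0\in T(p)$. An *approximate zero sequence* is a bounded sequence $(x_n)$ for which there are $u_n\in T(x_n)$ with $u_n\to0$. We call $A$ *$K$-injective* if $\|x-y\|\le K\|u-v\|$ for all $(x,u),(y,v)\in A$.

If $X$ is uniformly smooth, then $X$ is reflexive and $X^*$ is uniformly convex. The duality mapping $J$ is then single valued, homogeneous and uniformly continuous on bounded sets, and
$$\|x+h\|^2\le\|x\|^2+2\langle J(x+h),h\rangle. \tag{2.1}$$
These facts can be found in [7].

**Definition 2.1.** [2, 14] Let $\eta:X\times X\to X$.

(a) $\eta$ is *$\gamma$-Lipschitz* if $\|\eta(x,y)\|\le\gamma\|x-y\|$ for all $x,y$.

(b) $H:X\to X^*$ is *$r$-strongly $\eta$-monotone*, where $r>0$, if $\langle Hx-Hy,\eta(x,y)\rangle\ge r\|x-y\|^2$ for all $x,y$.

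(c) $T:X\multimap X^*$ is *$\eta$-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$ for all $(x,u),(y,v)\in T$. It is *general $(H,\eta)$-monotone* if, in addition, $H+\lambda T$ is surjective for every $\lambda>0$.

(d) For uniformly smooth $X$ and maps with values in $X$, the notions *$r$-strongly $\eta$-accretive*, *$\eta$-accretive* and *$(H,\eta)$-accretive* are obtained by replacing $\langle\,\cdot\,,\eta(x,y)\rangle$ with $\langle J\eta(x,y),\cdot\,\rangle$.

**Definition 2.2.** A *Dini modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\int_0^1\omega(t)\,dt/t<\infty$. A map is *Dini continuous* if it has such a modulus of continuity. The kernel $\eta$ is *Dini smooth* if its Fréchet derivative $D_2\eta$ in the second variable exists and is Dini continuous on each bounded subset of $X\times X$.

A Dini modulus satisfies $\omega(0+)=0$ and $\sum_n\omega(t\theta^n)<\infty$ for $t>0$ and $0<\theta<1$.

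The first lemma is the method of continuity in local form.

**Lemma 2.3.** *Let $Y$ be a Banach space, $(p,a)\in\Gamma\subset X\times Y$, and $F_0,F_1:X\to Y$. Suppose that $F_1-F_0$ is $\ell$-Lipschitz and that $(1-\theta)F_0+\theta F_1+\Gamma$ is $K$-injective for all $\theta\in[0,1]$. Let $n\ge2K\ell$ be a positive integer. If $\operatorname{Range}(F_0+\Gamma)\supset B(F_0p+a,\delta)$, then $\operatorname{Range}(F_1+\Gamma)\supset B(F_1p+a,2^{-n}\delta)$. In particular, if $F_0+\Gamma$ is surjective, so is $F_1+\Gamma$.*

*Proof.* Dividing $[0,1]$ into $n$ equal parts, we may assume $n=1$. Adding a constant to $F_1$, we may assume $F_1p=F_0p$. If $\|z-F_0p-a\|\le\delta/2$, then
$$x\mapsto(F_0+\Gamma)^{-1}(z-F_1x+F_0x)$$
is a well defined $\frac12$-contraction of $B(p,K\delta)$ into itself. Its fixed point satisfies $z\in F_1x+\Gamma(x)$. ∎

The next lemma is a known normal structure property. We include its short proof.

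**Lemma 2.4.** *If $X$ is uniformly smooth, there is $\kappa\in(0,1)$ such that $x_n\rightharpoonup x$ and $\|x_n-x\|\to\ell$ imply $\ell\le\kappa D$, where $D=\sup_n\limsup_i\|x_n-x_i\|$.*

*Proof.* We may assume $x=0$, $\ell=1$ and $Jx_n\rightharpoonup f$. For fixed $n$ we have $\langle Jx_n,x_i\rangle\to0$ and $\langle Jx_i,x_n\rangle\to\langle f,x_n\rangle$. Also $\langle f,x_n\rangle\to0$. So we can choose $y_n=x_{i(n)}$, with $i(n)\ge n$, such that
$$\langle Jx_n,y_n\rangle\to0,\qquad\langle Jy_n,x_n\rangle\to0,\qquad\limsup\|x_n-y_n\|\le D.$$
Testing on $x_n$ gives $\liminf\|Jx_n+Jy_n\|\ge1$. By uniform convexity of $X^*$, $\limsup\|Jx_n-Jy_n\|\le2\kappa$, where $\kappa<1$ depends only on $X$. Since $\langle Jx_n-Jy_n,x_n-y_n\rangle\to2$, we get $1\le\kappa D$. ∎

We now prove an approximate form of Reich's theorem. The proof combines the minimization argument used for that theorem [16, 18] with an iteration of the kind used by Casini and Maluta [6].

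**Proposition 2.5.** *Let $X$ be uniformly smooth. There is $N_0\ge1$, and for each $\varepsilon>0$ there is $\alpha>0$, with the following property. Suppose that $A:X\multimap X$ satisfies $0\in A(0)$, that $B(0,N_0)\subset\operatorname{Range}(I+\lambda A)$ for all $\lambda>0$, and that*
$$\langle J(x-y),u-v\rangle\ge-\alpha\|x-y\|\|u-v\|\qquad\text{for }(x,u),(y,v)\in A. \tag{2.2}$$
*Then $Q_\lambda=(I+\lambda A)^{-1}$ is single valued, and for each $z\in B(0,1)$ there is a zero $c$ of $A$ with $\limsup_{\lambda\to\infty}\|Q_\lambda z-c\|\le\varepsilon$.*

*Proof.* Put $\theta=(1+\kappa)/2$, $N_0=4+12/(1-\theta)$ and $\Lambda=(1+\alpha)/(1-\alpha)$. Take $\alpha$ so small that $\Lambda\le2$ and $\kappa\Lambda^2\le\theta$. In this proof $o(1)$ denotes quantities that tend to $0$ with $\alpha$, uniformly in $A$ and $z$.

If $w=x-y+\lambda(u-v)$, then (2.2) gives $\|x-y\|\le\|w\|+\alpha(\|w\|+\|x-y\|)$. Thus $Q_\lambda$ is $\Lambda$-Lipschitz on its domain, and $Q_\lambda0=0$. In particular,
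$$\|Q_\mu y-x\|\le\Lambda\|y-x\|+\Lambda\mu\|u\|\qquad\text{for }(x,u)\in A,\ y\in B(0,N_0). \tag{2.3}$$
For such $y$, the sequence $(Q_ny)$ is an approximate zero sequence, and $d(y):=\sup_\mu\|Q_\mu y-y\|\le3\|y\|$.

Let $\varphi(y)=\limsup_n\|Q_nz-y\|$. This function is convex, $1$-Lipschitz and coercive, so it has a minimizer $y_0$. We have $\|y_0\|\le4$ and $d(y_0)\le12$. By (2.3), $\varphi(Q_\mu y)\le\Lambda\varphi(y)$.

Given $y_j$, choose a subsequence $(x_n)$ of $(Q_ny_j)$ with $x_n\rightharpoonup y_{j+1}$ and $\|x_n-y_{j+1}\|\to\ell$. Then
$$\|y_{j+1}-y_j\|\le d(y_j),\qquad\varphi(y_{j+1})\le\Lambda\varphi(y_j).$$
By (2.3), $\limsup_i\|x_n-x_i\|\le\Lambda d(y_j)$ for every $n$, so Lemma 2.4 gives $\ell\le\kappa\Lambda d(y_j)$. By (2.3) again,
$$\|Q_\mu y_{j+1}-y_{j+1}\|\le\liminf_i\|Q_\mu y_{j+1}-x_i\|\le\Lambda\ell\le\theta d(y_j).$$
Inductively, $d(y_j)\le12\theta^j$ and all $y_j$ lie in $B(0,N_0)$. Their limit $c$ satisfies $Q_1c=c$, so it is a zero. Since $\varphi(c)\le\Lambda^j\varphi(y_0)+N_0\theta^j$ for all $j$, we have $\varphi(c)\le\varphi(y_0)+o(1)$.

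For $0<t<1$ put $c_t=c+t(z-c)$. From (2.1) and $\varphi(c_t)\ge\varphi(y_0)$ we obtain
$$\liminf_n\langle J(Q_nz-c_t),z-c\rangle\le\frac{\varphi(c)^2-\varphi(y_0)^2}{2t}.$$
Let $t$ tend to $0$ sufficiently slowly with $\alpha$. Uniform continuity of $J$ gives $\liminf_n\langle J(Q_nz-c),z-c\rangle\le o(1)$. On the other hand, (2.2) applied to $(Q_\lambda z,(z-Q_\lambda z)/\lambda)$ and $(c,0)$ gives, for all $\lambda$,
$$\|Q_\lambda z-c\|^2\le\langle J(Q_\lambda z-c),z-c\rangle+o(1). \tag{2.4}$$
Hence we can fix $n$ such that $q=Q_nz$ satisfies $\|q-c\|\le o(1)$.

Finally, apply (2.2) to $(q,(z-q)/n)$ and $(Q_\lambda z,(z-Q_\lambda z)/\lambda)$, multiply by $n$, and let $\lambda\to\infty$. This yields
$$\limsup_{\lambda\to\infty}\langle J(Q_\lambda z-q),z-q\rangle\le o(1).$$
Here $q$ may be replaced by $c$, and (2.4) completes the proof. ∎

The last lemma reduces the monotone setting to the accretive one. For related restrictions imposed by strong monotonicity, see [11].

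**Lemma 2.6.** *Let $\eta$ be $\gamma$-Lipschitz and Dini smooth. If some $H:X\to X^*$ is $s$-Lipschitz and $r$-strongly $\eta$-monotone, then $X$ is isomorphic to a Hilbert space.*

*Proof.* Put $L=-D_2\eta(0,0)$. On a small ball about $0$ we have $\langle Hx-Hy,L(x-y)\rangle\ge\frac r2\|x-y\|^2$. Let $E\subset X$ be a finite dimensional subspace. By Rademacher's theorem, the Lipschitz map $x\mapsto(L^*Hx)|_E$ from $E$ to $E^*$ is differentiable at some interior point of this ball. Its derivative defines a quadratic form $q_E$ on $E$ with
$$\tfrac r2\|h\|^2\le q_E(h)\le s\gamma\|h\|^2.$$
Take the pointwise limit of the $q_E$ along an ultrafilter refining the order filter of these subspaces. It is the square of an equivalent Hilbert norm. ∎

## 3. General proximal mappings for large parameters

Up to Theorem 3.9, except in Example 3.4(b), we make the following assumptions.

> **(S)** $X$ is uniformly smooth, $\eta$ is $\gamma$-Lipschitz and Dini smooth, and $H:X\to X$ is $s$-Lipschitz and $r$-strongly $\eta$-accretive.

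Put $m=r/s$ and $L_p=-D_2\eta(p,p)$. Then
$$m\|x-y\|\le\|\eta(x,y)\|\le\gamma\|x-y\|,\qquad m\|h\|\le\|L_ph\|\le\gamma\|h\|.$$

**Definition 3.1.** The map $T:X\multimap X$ is *almost $(H,\eta)$-accretive* if

(a) there is $K$ such that $H+\lambda T$ is surjective and $K$-injective for every $\lambda>0$;

(b) each bounded set $B$ admits a Dini modulus $\omega$ such that
$$\langle J\eta(x,y),u-v\rangle\ge-\omega(\|x-y\|)\,\|\eta(x,y)\|\,\|u-v\|$$
for all $(x,u),(y,v)\in T$ with distinct $x,y\in B$.

Its *proximal mapping* is $R_\lambda=(H+\lambda T)^{-1}$, and its set of zeros is denoted by $Z$.

Such a $T$ has closed graph, because $u\in T(x)$ is equivalent to $x=R_1(Hx+u)$.

**Remark 3.2.** The class includes

(a) every $(H,\eta)$-accretive operator, with $K=\gamma/r$;

(b) every $(H,\eta)$-monotone operator, when $X$ is a Hilbert space;

(c) every $m$-accretive operator, when $H=I$ and $\eta(x,y)=x-y$.

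**Example 3.3.** In $\ell_2$ let $g(x)=x+\frac12(1+\|x\|^2)^{1/2}e_1$ and $\eta(x,y)=g(x)-g(y)$. Then (S) holds with $H=I$, and $T(x)=\langle g(x),e_1\rangle e_1$ is $(I,\eta)$-monotone. The points $e_n-\sqrt{2/3}\,e_1$, $n\ge2$, are zeros of $T$, but their weak limit is not.

In this example the substitution $w=g(x)$ makes $T$ maximal monotone. The next example shows that such a substitution need not exist, and that some regularity of $\eta$ is needed for convergence.

**Example 3.4.** On $\mathbb R^2$ let $T(x)=(\phi(x_1),f(\phi(x_1)))$, with $\phi$ continuous and nondecreasing. Suppose that
$$f(\phi(x_1))-f(\phi(y_1))=b(x,y)(\phi(x_1)-\phi(y_1))$$
with $b$ bounded. Writing $h=x-y$ and $b=b(x,y)$, put
$$\eta(x,y)=(h_1,0)+(h_2-bh_1)(-b,1).$$
Then $\langle h,\eta\rangle=h_1^2+(h_2-bh_1)^2$ and $\langle Tx-Ty,\eta\rangle=(\phi(x_1)-\phi(y_1))h_1\ge0$. So $\eta$ is $\gamma$-Lipschitz for some $\gamma$, $I$ is strongly $\eta$-monotone, and $T$ is $(I,\eta)$-monotone.

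(a) Take $\phi=\tanh$, $f(t)=t^2$ and $b=\tanh x_1+\tanh y_1$. Then $\eta$ is smooth and the range of $T$ is an arc of a parabola. The range of a maximal monotone operator on $\mathbb R^2$ has convex closure, so no bijective substitution in $x$ makes $T$ maximal monotone.

(b) Take $\phi(t)=t$ and the Lipschitz function $f(t)=t\sin\log|t|$, $f(0)=0$. Then $T(0)=0$, but the second coordinate of $R_\lambda(1,0)$ is $\frac{\lambda}{1+\lambda}\sin\log(1+\lambda)$, which has no limit.

In the next three lemmas $T$ is almost $(H,\eta)$-accretive and $p_*\in Z$ is fixed. By the mean value inequality and Definition 3.1(b), one Dini modulus $\omega$ satisfies
$$\|L_x-L_p\|\le\omega(t),\qquad\|\eta(x,y)-\eta(x,y')+L_p(y-y')\|\le\omega(t)\|y-y'\|, \tag{3.1}$$
$$\langle J\eta(x,y),u-v\rangle\ge-\omega(t)\|\eta(x,y)\|\|u-v\| \tag{3.2}$$
for all $p\in B(p_*,1)$, $0<t\le1$ and $x,y,y'\in B(p,t)$, where $u\in T(x)$ and $v\in T(y)$ in (3.2). Taking $y'=x$ in (3.1) gives
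$$\|\eta(x,y)-L_p(x-y)\|\le\omega(t)\|x-y\|. \tag{3.3}$$
From (3.2) we get, for every $\lambda>0$,
$$\|\eta(x,y)\|\le\|\eta(x,y)+\lambda(u-v)\|+\omega(t)\lambda\|u-v\|. \tag{3.4}$$
Below, $C$ and the constants implicit in $O(\cdot)$ depend only on the data and on $p_*$. They may change from line to line.

**Lemma 3.5.** *There are $t_1\in(0,1]$ and $\delta_1,K_1>0$ such that the following hold for all $p\in B(p_*,1)$ and $\lambda>0$.*

(a) *If $t\le t_1$ and $(x,u),(y,v)\in T$ with $x,y\in B(p,t)$, then*
$$\|L_p(x-y)\|\le(1+C\omega(t))\|L_p(x-y)+\lambda(u-v)\|.$$

(b) *For $\theta\in[0,1]$, the restriction of $(1-\theta)H+\theta L_p+\lambda T$ to $B(p,t_1)$ is $K_1$-injective.*

(c) *If $p\in Z$ and $\|a\|\le\delta_1$, there is exactly one $x=x_\lambda(p,a)$ in $B(p,t_1)$ with*
$$a\in L_p(x-p)+\lambda T(x).$$
*It satisfies $\|L_p(x-p)\|\le2\|a\|$.*

*Proof.* (a) Put $h=L_p(x-y)$ and $w=h+\lambda(u-v)$. By (3.3) and (3.4),
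$$\|h\|\le\|w\|+2\omega(t)\|h\|/m+\omega(t)(\|w\|+\|h\|).$$
This gives (a) for small $t_1$. We choose $t_1$ so that the factor in (a) is at most $2$.

(b) Put $F=(1-\theta)H+\theta L_p$ and $w=Fx-Fy+\lambda(u-v)$. If $t_1$ is small, (3.3) gives $\langle J\eta(x,y),Fx-Fy\rangle\ge r_1\|x-y\|^2$ with $r_1=\min(r,m^2/2)$. By (3.2),
$$\gamma\|w\|\ge r_1\|x-y\|-\gamma\omega(t_1)\big(\|w\|+\max(s,\gamma)\|x-y\|\big).$$
Decreasing $t_1$ proves (b).

(c) Since $R_\lambda(Hp)=p$, the restriction of $H+\lambda T$ to $B(p,t_1)$ covers $B(Hp,t_1/K)$. Existence follows from (b) and Lemma 2.3. Uniqueness and the bound follow from (a). ∎

We measure the failure of convergence by
$$\operatorname{rad}(p,a)=\inf_{c\in Z}\ \limsup_{\lambda\to\infty}\|L_p(x_\lambda(p,a)-c)\|.$$
Fix $N=1+7/m+2\gamma/m^2$. The second step of the next proof makes one short implicit Euler step, in the spirit of Kobayashi's tangential condition [12].

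**Lemma 3.6.** *There is $\delta_2>0$ such that*
$$\operatorname{rad}(p,a)\le C\,\omega(N\|a\|)\,\|a\|$$
*for all $p\in Z\cap B(p_*,\frac12)$ and $0<\|a\|\le\delta_2$.*

*Proof.* Write $d=\|a\|$.

*Step 1: $\operatorname{rad}(p,a)/d\to0$ as $d\to0$, uniformly for $p\in Z\cap B(p_*,1)$.* Given $\varepsilon$, take $\alpha$ from Proposition 2.5 and put
$$A=\{(L_p(x-p)/d,\ u):(x,u)\in T,\ \|x-p\|\le2N_0d/m\}.$$
Then $0\in A(0)$. For small $d$, Lemma 3.5(c) gives $B(0,N_0)\subset\operatorname{Range}(I+\lambda A)$. Also (2.2) holds for small $d$, by (3.2), (3.3) and the homogeneity and uniform continuity of $J$. The required smallness does not depend on $p$. Since
$$(I+\lambda A)^{-1}(a/d)=L_p(x_{\lambda d}(p,a)-p)/d,$$
Proposition 2.5 gives $\operatorname{rad}(p,a)\le\varepsilon d$.

*Step 2.* Fix $p\in Z\cap B(p_*,\frac12)$ and $a$ with $0<d\le\min(\delta_1,1/(2N))$. Write $\bar\omega=\omega(Nd)$, $x_\lambda=x_\lambda(p,a)$ and
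$$\lambda u_\lambda=a-L_p(x_\lambda-p),\qquad u_\lambda\in T(x_\lambda).$$
Put $\varphi(c)=\limsup_\lambda\|\eta(x_\lambda,c)\|$ and $\sigma=\inf_Z\varphi$. Since $\operatorname{rad}(p,a)\le\gamma\sigma/m$, it suffices to prove $\sigma\le C\bar\omega d$.

Let $c\in Z$ satisfy $\varphi(c)\le\varphi(p)$. As $\varphi(p)\le2\gamma d/m$, we have $\|c-p\|\le(2/m+2\gamma/m^2)d$. Put $b=a-L_p(c-p)$, so that $\|b\|\le Cd$. For small $\tau\in(0,1)$ define
$$y_\lambda=x_{\tau\lambda}(c,\tau b),\qquad\tau\lambda v_\lambda=\tau b-L_c(y_\lambda-c),\qquad v_\lambda\in T(y_\lambda).$$
Then $\|y_\lambda-c\|\le C\tau d$. By Step 1 there is $c'\in Z$ with
$$\limsup_\lambda\|y_\lambda-c'\|\le\tau\varepsilon(\tau),$$
where $\varepsilon(\tau)\to0$ as $\tau\to0$, independently of $c$. For small $\tau$, the points $x_\lambda,y_\lambda,c,c'$ all lie in $B(p,Nd)$.

By the definitions,
$$\tau\lambda(u_\lambda-v_\lambda)=L_c(y_\lambda-c)-\tau L_p(x_\lambda-c),$$
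and this vector has norm at most $C\tau d$. By (3.1) and (3.3),
$$\eta(x_\lambda,y_\lambda)=\eta(x_\lambda,c)-L_c(y_\lambda-c)+O(\bar\omega\tau d),$$
$$L_p(x_\lambda-c)=\eta(x_\lambda,c)+O(\bar\omega d).$$
Therefore
$$\eta(x_\lambda,y_\lambda)+\tau\lambda(u_\lambda-v_\lambda)=(1-\tau)\eta(x_\lambda,c)+O(\bar\omega\tau d).$$
Apply (3.4) with parameter $\tau\lambda$, and use (3.1) to replace $y_\lambda$ by $c'$. We obtain
$$\sigma\le\varphi(c')\le(1-\tau)\varphi(c)+C\bar\omega\tau d+C\tau\varepsilon(\tau).$$
Taking the infimum over $c$ gives $\sigma\le C\bar\omega d+C\varepsilon(\tau)$. Let $\tau\to0$. ∎

**Lemma 3.7.** *For all sufficiently small $a$, the points $x_\lambda(p_*,a)$ converge in norm as $\lambda\to\infty$.*

*Proof.* It suffices to prove $\operatorname{rad}(p_*,a)=0$, since this implies the Cauchy condition. Put
$$e(p,a)=\limsup_\lambda\|L_p(x_\lambda(p,a)-p)\|,\qquad\nu(p,a)=\|a\|+e(p,a).$$
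Then $\operatorname{rad}(p,a)\le e(p,a)\le2\|a\|$.

*The halving step.* Let $p\in Z\cap B(p_*,\frac12)$, let $a$ be small, and suppose $\varrho=\operatorname{rad}(p,a)>0$. Write $\bar\omega=\omega(N\|a\|)\le\frac12$, and let $x_\lambda,u_\lambda$ be as in the preceding proof. Choose $c\in Z$ with
$$\limsup_\lambda\|L_p(x_\lambda-c)\|\le(1+\bar\omega)\varrho.$$
Then
$$\|L_p(c-p)\|\le e(p,a)+\tfrac32\varrho\le5\|a\|. \tag{3.5}$$
Put
$$a'=\tfrac12\big(a-L_p(c-p)\big),\qquad x'_\lambda=x_{\lambda/2}(c,a').$$
We have $\|a'\|\le3\|a\|$, and $p,x_\lambda,x'_\lambda\in B(c,N\|a\|)$. Moreover,
$$L_c(x_\lambda-c)+\tfrac\lambda2u_\lambda=a'+\big(L_c-\tfrac12L_p\big)(x_\lambda-c).$$
Since $\|L_c-L_p\|\le\bar\omega$, Lemma 3.5(a) at the point $c$ gives
$$\limsup_\lambda\|L_c(x_\lambda-x'_\lambda)\|\le\big(\tfrac12+C\bar\omega\big)\varrho. \tag{3.6}$$
The norms $\|L_p\cdot\|$ and $\|L_c\cdot\|$ differ by a factor of at most $1+\bar\omega/m$. So the triangle inequality yields
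$$\varrho\le(\tfrac12+C\bar\omega)\varrho+(1+C\bar\omega)\operatorname{rad}(c,a').$$
For small $a$ this means
$$\operatorname{rad}(p,a)\le2(1+C\bar\omega)\operatorname{rad}(c,a'). \tag{3.7}$$
By (3.6) and the choice of $c$, also $e(c,a')\le(\frac32+C\bar\omega)\varrho\le2\varrho$. By (3.5), $\|a'\|\le\frac12\nu(p,a)+\varrho$. Thus Lemma 3.6 gives
$$\nu(c,a')\le\tfrac12\nu(p,a)+3\varrho\le\tfrac12(1+C\bar\omega)\,\nu(p,a). \tag{3.8}$$
All smallness requirements here are independent of $p$.

*Iteration.* Suppose $a_0$ is small and $\operatorname{rad}(p_*,a_0)>0$. Starting from $p_0=p_*$, repeat the step $(p,a)\mapsto(c,a')$ to obtain pairs $(p_n,a_n)$. Write $\nu_n=\nu(p_n,a_n)$ and $\omega_n=\omega(N\nu_n)$.

By (3.7) the radii stay positive. By (3.8) and (3.5),
$$\nu_{n+1}\le\tfrac34\nu_n,\qquad\|p_{n+1}-p_n\|\le5\nu_n/m.$$
So, if $a_0$ is small enough, all $p_n$ stay in $B(p_*,\frac12)$ and the construction continues indefinitely.

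The Dini condition gives $\Pi=\prod_n(1+C\omega_n)<\infty$. By (3.8), $\nu_n\le2^{-n}\Pi\nu_0$. Now (3.7) and Lemma 3.6 imply
$$\operatorname{rad}(p_*,a_0)\le2^n\Pi\operatorname{rad}(p_n,a_n)\le C\,\Pi^2\nu_0\,\omega_n\longrightarrow0,$$
a contradiction. ∎

**Theorem 3.8.** *Assume* (S)*, and let $T$ be almost $(H,\eta)$-accretive. The following are equivalent.*

(a) *$T$ has a zero.*

(b) *$\liminf_{\lambda\to\infty}\|R_\lambda z\|<\infty$ for some $z$.*

(c) *$T$ has an approximate zero sequence.*

(d) *$Pz=\lim_{\lambda\to\infty}R_\lambda z$ exists in norm for every $z$.*

*In this case $P$ takes its values in $Z$, and $P\circ H$ is a Lipschitz retraction of $X$ onto $Z$.*

*Proof.* We have $R_\lambda(Hp)=p$ for $p\in Z$, and $(z-HR_\lambda z)/\lambda\in T(R_\lambda z)$. Also $T$ is closed and $R_\lambda$ is $K$-Lipschitz. These facts give (d)⇒(a)⇒(b)⇒(c) and the last assertion. We prove (a)⇒(d), and then deduce (c)⇒(d).

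(a)⇒(d). Let $G$ be the set of pairs $(x,a)$ for which there is a family $(x_\lambda,u_\lambda)\in T$, $\lambda>0$, with
$$x_\lambda\to x,\qquad\lambda u_\lambda\to a\qquad(\lambda\to\infty).$$
If $(x,a)\in G$, then $x\in Z$, and reparametrization shows that $(x,ta)\in G$ for all $t>0$. Also $Z\times\{0\}\subset G$. Passing to limits, $H+G$ is $K$-injective. Hence so is $\mu H+G=\mu(H+G)$ for every $\mu\ge1$.

The set $W=\operatorname{Range}(H+G)$ consists exactly of the $z$ for which $R_\lambda z$ converges. Indeed, $R_\lambda z\to x$ implies $(x,z-Hx)\in G$. Conversely, for $(x,a)\in G$,
$$\|R_\lambda(Hx+a)-x_\lambda\|\le K\|Hx+a-Hx_\lambda-\lambda u_\lambda\|\to0.$$
So $W$ is nonempty, and it is closed because the $R_\lambda$ are uniformly Lipschitz. It remains to show that $W$ is open.

Let $(p,a)\in G$, and apply the preceding lemmas with $p_*=p$. Let $G_p$ be the restriction of $G$ to $B(p,t_1/2)$. By Lemma 3.7, $\operatorname{Range}(L_p+G_p)$ is a neighbourhood of $L_pp$. By Lemma 3.5(b), all the maps $(1-\theta)L_p+\theta H+G_p$ are $K_1$-injective. Lemma 2.3 at $(p,0)$ shows that $W$ is a neighbourhood of $Hp$.

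Choose $t\in(0,1)$ such that $Hp+ta$ is interior to $W$. Then
$$\operatorname{Range}(t^{-1}H+G)=t^{-1}W$$
is a neighbourhood of $t^{-1}Hp+a$. Apply Lemma 2.3 at $(p,a)$ with $F_0=t^{-1}H$, $F_1=H$ and $\Gamma=G$. It shows that $W$ is a neighbourhood of $Hp+a$. Thus $W$ is open, and $W=X$.

(c)⇒(d). Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $\widehat X$ be the ultrapower of $X$ [10]. It consists of classes $[x_n]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$, and it contains $X$ isometrically. It has the same modulus of smoothness as $X$. By uniqueness of norming functionals,
$$\langle J[x_n],[u_n]\rangle=\lim_{\mathcal U}\langle Jx_n,u_n\rangle.$$

The formula $\eta(x,y)=\int_0^1D_2\eta(x,x+t(y-x))(y-x)\,dt$ shows that $\eta$ is uniformly continuous on bounded sets. So $H$, $\eta$ and $D_2\eta$ act termwise on $\widehat X$. The first order Taylor estimate for $\eta$ in its second variable is uniform on bounded sets. Hence the termwise extension of $D_2\eta$ is the derivative of $\widehat\eta$ in that variable. Define
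$$\widehat T=\{([x_n],[u_n]):(x_n,u_n)\in T,\ (x_n)\text{ and }(u_n)\text{ bounded}\}.$$
All inequalities in (S) and Definition 3.1 pass to the limit, with each modulus $\omega(t)$ replaced by $\omega(2t)$. Moreover, $\widehat H+\lambda\widehat T$ is surjective, with inverse $[z_n]\mapsto[R_\lambda z_n]$.

An approximate zero sequence of $T$ defines a zero of $\widehat T$. By the implication already proved, the proximal mappings of $\widehat T$ converge at every point of $\widehat X$. On the closed subspace $X$ they coincide with $R_\lambda$. This proves (d). ∎

**Theorem 3.9.** *Assume* (S)*, and let $T$ be almost $(H,\eta)$-accretive.*

(a) *For every bounded set $B$, the closure of $T(B)$ lies in $\operatorname{Range}(T)$.*

(b) *If each point of $X$ has a neighbourhood with bounded preimage under $T$, then $T$ is surjective. This holds in particular if $T$ is coercive, that is, $\operatorname{dist}(0,T(x))\to\infty$ as $\|x\|\to\infty$.*

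*Proof.* (a) Apply Theorem 3.8 to $T-f$, where $f$ is in the closure of $T(B)$.

(b) Let $f_0$ be in the closure of the range, and let $T^{-1}(B(f_0,\varepsilon))$ be bounded. Put $\delta=\varepsilon/(1+2sK)$, and choose $(x_0,u_0)\in T$ with $\|u_0-f_0\|\le\delta$. For $f\in B(f_0,\delta)$, take $(x_\lambda,u_\lambda)\in T$ with
$$Hx_\lambda+\lambda(u_\lambda-f)=Hx_0.$$
By $K$-injectivity, $\|x_\lambda-x_0\|\le K\lambda\|u_0-f\|$, so $\|u_\lambda-f\|\le2sK\delta$. Thus $u_\lambda\in B(f_0,\varepsilon)$, and $(x_\lambda)$ is bounded. The equation now gives $u_\lambda\to f$, and $f$ is in the range by (a). So the range is nonempty, closed and open. ∎

**Theorem 3.10.** *Let $X$ be a Banach space, and let $\eta$ be $\gamma$-Lipschitz and Dini smooth. Let $H:X\to X^*$ be $s$-Lipschitz and $r$-strongly $\eta$-monotone, and let $T:X\multimap X^*$ be general $(H,\eta)$-monotone. Then the conclusions of Theorems 3.8 and 3.9 hold, with $X^*$ as the target space.*

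*Proof.* By Lemma 2.6, give $X$ an equivalent Hilbert norm and identify $X^*$ with $X$. Only the constants in the hypotheses change, so Remark 3.2(b) applies. ∎

Together with Remark 3.2(a), this proves the Main Theorem. The wider class of Definition 3.1 also gives a result whose statement involves no kernel.

**Theorem 3.11.** *Let $X$ be a Hilbert space and let $F:X\to X$ be of class $C^1$. Suppose that there are bounded linear operators $L(x)$, Dini continuous in $x$ on bounded sets, and constants $r,\gamma>0$ such that*
$$\|L(x)\|\le\gamma,\qquad\langle L(x)h,h\rangle\ge r\|h\|^2,\qquad\langle L(x)h,F'(x)h\rangle\ge0$$
*for all $x,h$. Then the conclusions of Theorems 3.8 and 3.9 hold with $H=I$ and $T=F$. In particular, $F$ is surjective if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Assumption (S) holds for $\eta(x,y)=L(x)(x-y)$ and $H=I$. We verify Definition 3.1 by means of Hadamard's theorem [15]: a $C^1$ map between Banach spaces whose derivatives have inverses of norm at most $K$ is a diffeomorphism onto the target space, with $K$-Lipschitz inverse.

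Suppose that $\widetilde H$ is $C^1$ and
$$\langle L(x)h,\widetilde H'(x)h\rangle\ge r'\|h\|^2\quad\text{for all }x,h,\qquad r'=\tfrac12\min(r,r^2). \tag{3.9}$$
Put $\Phi=\widetilde H+\lambda F$. Both $L(x)$ and $L(x)^*\Phi'(x)$ are invertible by the Lax–Milgram theorem, and $\|\Phi'(x)^{-1}\|\le\gamma/r'$. So Hadamard's theorem applies to $\Phi$. The choice $\widetilde H=I$ gives Definition 3.1(a).

For (b), let $B$ be bounded, let $\omega$ be a Dini modulus of $L$ on the $1$-neighbourhood of $B$, and let $p\in B$. Given $\varepsilon,t_3\in(0,1)$, choose $t_2>0$ and a $C^1$ function $\chi:[0,\infty)\to[0,1]$ with
$$\chi=1\text{ on }[0,t_2],\qquad\chi=0\text{ on }[t_3,\infty),\qquad|t\chi'(t)|\le\varepsilon.$$
This is possible when $t_2/t_3$ is small. Put
$$\widetilde H(x)=x+\chi(\|x-p\|)(L(p)-I)(x-p).$$
Its derivative differs from $(1-\chi)I+\chi L(p)$ by at most $\varepsilon(\gamma+1)$. Where $\chi\ne0$, we have $\langle L(x)h,L(p)h\rangle\ge(r^2-\gamma\omega(t_3))\|h\|^2$. So (3.9) holds if $\varepsilon$ and $t_3$ are small, independently of $p$.

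We use the following elementary equivalence, valid for $0\le\sigma<1$:
$$\langle v,w\rangle\ge-\sigma\|v\|\|w\|\iff\|v+\lambda w\|\ge\sqrt{1-\sigma^2}\,\|v\|\ \text{ for all }\lambda>0. \tag{3.10}$$
Put $C_0=\gamma^2/r'\ge1$. Let $t=\|p-y\|>0$ be so small that $C_0t\le t_2$ and $\sigma:=\omega(C_0t)/r<1$. Set $v=L(p)(p-y)$ and $w=F(p)-F(y)$, so that $\Phi(p)-\Phi(y)=v+\lambda w$.

We claim that the right side of (3.10) holds. For a given $\lambda$ we may assume $\|v+\lambda w\|\le\|v\|$. The preimage under $\Phi$ of the segment $[\Phi(y),\Phi(p)]$ is then a $C^1$ curve from $y$ to $p$ in $B(p,C_0t)$. On this ball,
$$\Phi'(x)=L(p)+\lambda F'(x),\qquad\langle L(p)h,F'(x)h\rangle\ge-\sigma\|L(p)h\|\|F'(x)h\|.$$
By (3.10), $\|\Phi'(x)h\|\ge\sqrt{1-\sigma^2}\,\|L(p)h\|$ there. Integration along the curve proves the claim.

The left side of (3.10) is now the inequality of Definition 3.1(b) for small $t$, with modulus $\omega(C_0t)/r$. For the remaining $t$, increase the modulus to at least $1$. ∎

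## 4. Variational Inclusion Problems

**Problem 4.1.** [2] Given $\psi:X\to X$, $S:X\times X\to X^*$, $M:X\multimap X$ and $T:X\multimap X^*$, find $x\in X$ and $y\in M(x)$ with
$$0\in S(x,y)+T(\psi(x)).$$

We use the following hypotheses.

(a) $\eta$, $H$ and $T$ are as in Theorem 3.10.

(b) $\psi$ is $\delta$-Lipschitz and $k$-strongly accretive. The latter means that $k>0$ and $\langle j,\psi x-\psi x'\rangle\ge k\|x-x'\|^2$ for some $j\in J(x-x')$.

(c) $S$ is $\rho$-Lipschitz in its first variable and $\xi$-Lipschitz in its second.

(d) $M$ has a $\tau$-Lipschitz selection $\zeta$.

(e) For all $x,x'\in X$, $u\in T(\psi x)$ and $u'\in T(\psi x')$,
$$\langle S(x,\zeta x)+u-S(x',\zeta x')-u',\ \eta(\psi x,\psi x')\rangle\ge0.$$

**Lemma 4.2.** *Under* (a)–(e)*, $\psi$ is a bi-Lipschitz bijection, and*
$$U(w)=S(\psi^{-1}w,\zeta(\psi^{-1}w))+T(w)$$
*is general $(H,\eta)$-monotone.*

*Proof.* The maps $(1-\theta)I+\theta\psi$ are $1/\min(1,k)$-injective. So Lemma 2.3, with $\Gamma=X\times\{0\}$, gives the first assertion.

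By (e), $U$ is $\eta$-monotone. Its single valued part $S_0$ is Lipschitz. For small $\lambda_0$, the map $w\mapsto(H+\lambda_0T)^{-1}(z-\lambda_0S_0w)$ is therefore a contraction, and $H+\lambda_0U$ is surjective. For $\mu>0$, the map $\mu H+\lambda_0U$ is $\gamma/(\mu r)$-injective. Lemma 2.3 shows that it is surjective. Taking $\mu=\lambda_0/\lambda$ shows that $H+\lambda U$ is surjective. ∎

**Algorithm 4.3.**

Step 1: Choose $z\in X^*$ and positive numbers $\lambda_n\to\infty$ and $\varepsilon_n\to0$.

Step 2: For each $n$, find $x_n$ with
$$\operatorname{dist}\big(z,\ H(\psi x_n)+\lambda_n[S(x_n,\zeta x_n)+T(\psi x_n)]\big)\le\varepsilon_n.$$

Step 3: Put $y_n=\zeta(x_n)$.

**Theorem 4.4.** *Under* (a)–(e)*, Algorithm 4.3 is well defined, and exactly one of the following occurs.*

(i) *$(x_n,y_n)$ converges in norm to a solution of Problem 4.1.*

(ii) *$\|x_n\|\to\infty$, and Problem 4.1 has no solution with $y=\zeta(x)$.*

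*Case* (i) *occurs if $T$ has bounded domain or, more generally, if $\operatorname{dist}(0,S(x,\zeta x)+T(\psi x))\to\infty$ as $\|x\|\to\infty$.*

*Proof.* By Lemma 4.2, Step 2 can be carried out, and
$$\|\psi x_n-(H+\lambda_nU)^{-1}z\|\le\gamma\varepsilon_n/r.$$
The pair $(x,\zeta x)$ solves Problem 4.1 exactly when $\psi x$ is a zero of $U$. Apply Theorem 3.10 to $U$. ∎

**Remark 4.5.** Theorem 4.7 of [2] assumes that the modulus of smoothness satisfies $\rho_X(t)\le ct^2$, that $T$ is $\beta$-strongly $\eta$-monotone, and that
$$\sqrt{1-2k+64c\delta^2}+\frac{\gamma\,(s\delta+\lambda\rho+\lambda\tau\xi)}{r+\lambda\beta}<1.$$
Since $\rho_X(2)\ge1$, we have $c\ge1/4$. Also $\delta\ge k$ and $\gamma s\ge r$. So the square root is at least $1-k$, and the inequality implies
$$\gamma(\rho+\tau\xi)<\beta k.$$
In particular, it never holds for $\beta=0$, which is case (c′) of [2, Remark 4.8].

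Hypothesis (e) holds whenever $\gamma(\rho+\tau\xi)\le\beta k$, including the case of equality. It also holds for $\beta=0$, with arbitrary constants, if
$$\langle S(x,\zeta x)-S(x',\zeta x'),\eta(\psi x,\psi x')\rangle\ge0\qquad\text{for all }x,x'.$$
On the other hand, Theorem 4.4 needs a Dini smooth kernel and a Lipschitz selection of $M$, so it does not contain Theorem 4.7 of [2]. We do not know whether Dini continuity of $D_2\eta$ can be weakened to uniform continuity.

## References

1. R. P. Agarwal and R. U. Verma, Super-relaxed (η)-proximal point algorithms, relaxed (η)-proximal point algorithms, linear convergence analysis, and nonlinear variational inclusions, Fixed Point Theory Appl. 2009, Article ID 957407.
2. M. Alimohammady and M. Roohi, Implicit variational-like inclusions involving general (H, η)-monotone operators, J. Nonlinear Sci. Appl. 1 (2008), 145–154.
3. J. M. M. Brito, F. Lara and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997.
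4. F. E. Browder, Nonlinear elliptic boundary value problems, Bull. Amer. Math. Soc. 69 (1963), 862–874.
5. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.
6. E. Casini and E. Maluta, Fixed points of uniformly Lipschitzian mappings in spaces with uniformly normal structure, Nonlinear Anal. 9 (1985), 103–108.
7. I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.
8. X.-P. Ding and C.-L. Luo, Perturbed proximal point algorithms for general quasi-variational-like inclusions, J. Comput. Appl. Math. 113 (2000), 153–165.
9. Y.-P. Fang, N.-J. Huang and H. B. Thompson, A new system of variational inclusions with (H, η)-monotone operators in Hilbert spaces, Comput. Math. Appl. 49 (2005), 365–374.
10. S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. 313 (1980), 72–104.
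11. C. Huang, J. Peng and Y. Tang, On α-monotone operators and their resolvent in Banach spaces, arXiv:2510.12538.
12. Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975), 640–665.
13. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341–346.
14. J.-W. Peng and D.-L. Zhu, A system of variational inclusions with P-η-accretive operators, J. Comput. Appl. Math. 216 (2008), 198–209.
15. R. Plastock, Homeomorphisms between Banach spaces, Trans. Amer. Math. Soc. 200 (1974), 169–183.
16. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.
17. R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969), 397–407.
18. W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, J. Math. Anal. Appl. 104 (1984), 546–553.
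19. F.-Q. Xia and N.-J. Huang, Variational inclusions with a general H-monotone operator in Banach spaces, Comput. Math. Appl. 54 (2007), 24–30.
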